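\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\Vf}{V_{\mathrm{full}}}
\newcommand{\BR}{a_{\mathrm{BR}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\title{Robust Decision Making Without Task-Specific Calibration:\\ The Optimal Degree and Number of Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

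\begin{abstract}
Kiyani, Hassani, Pappas and Roth showed that decision calibration gives a decision maker the same worst-case utility as full calibration. The tests behind this guarantee are built from the utility function, so each new decision maker needs new tests. We determine what it takes to obtain the guarantee from one class of tests fixed in advance. For outcomes in $[0,1]^d$, calibration against polynomials of degree $O(\sqrt m/\eps)$ lets \emph{every} decision maker with $m$ actions secure the full-calibration utility up to $\eps$, using an explicit randomized policy. The degree is optimal: for $d\ge m$, the worst-case loss under degree-$k$ calibration is $\Theta(\min\{1,\sqrt m/k\})$. Up to the constant in the exponent, polynomials are also the smallest such class: for small $\eps$ and $d\ge m^2/\eps$, the least number of tests of any form that gives the guarantee is $(\eps d)^{\Theta(\sqrt m/\eps)}$. The policy has to depart from best response. For every finite test class there is a two-action problem on which best response guarantees almost nothing, while a coin flip guarantees $1/2$.
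\end{abstract}

\section{Introduction}
A forecasting model is often trained once and then consulted by many users. A demand forecast, for example, may drive staffing, pricing and inventory decisions whose payoffs the model builder never sees. A reliability guarantee for such a model must be chosen before the decisions are known. Two questions follow.

\begin{center}
\textbf{For the Forecaster:} \textit{How many calibration tests are needed to serve all decision makers at once?}
\end{center}
\begin{center}
\textbf{For the Decision Maker:} \textit{How should one act on tests that were not designed for one's own task?}
\end{center}

\textbf{For the Forecaster:} Let $f(X)\in[0,1]^d$ be a forecast of an outcome $Y\in[0,1]^d$, and let the utility $u(a,y)$ be affine in $y$. Under \emph{full calibration}, $\E[Y\mid f(X)]=f(X)$, no forecast-based policy improves on the best response
\[
\BR(v)\in\arg\max_{a\in\cA}u(a,v).
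\]
In high dimensions one can only afford \emph{$\cH$-calibration}, which asks that $\E[h(f(X))(Y-f(X))]=0$ for the tests $h$ in a limited class $\cH$. \citet{KHPR} evaluate a policy by its worst expected utility among the outcome distributions that pass these tests. They prove that if $\cH$ contains the indicators of the best-response regions of $u$, a condition known as \emph{decision calibration}, then $\BR$ is minimax optimal and earns its full-calibration utility. For finitely many decision makers, one takes the union of their tests. To cover all decision makers in this way, even those with two actions, the class would have to contain the indicator of every halfspace.

\textbf{For the Decision Maker:} For a finite class that lacks the relevant indicators, \citet{KHPR} describe the minimax policy through a dual program. That description does not say how much utility is lost, or how fast the loss falls as tests are added. We answer both questions with matching upper and lower bounds.

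\subsection{Our Results}
Utilities take values in $[0,1]$, and $m$ is the number of actions. The \emph{price} of a test class is the full-calibration utility minus the minimax utility.
\begin{enumerate}
\item Section~\ref{sec:dual} extends the duality theorem of \citet{KHPR} to arbitrary classes of bounded tests and turns it into an exact formula for the price. Their decision calibration theorem is a case in which the formula vanishes.
\item Section~\ref{sec:poly} removes the task-specific hypothesis from that theorem, at a cost of $\eps$. If $\cH$ contains the polynomials of degree $O(\sqrt m/\eps)$, then every $m$-action decision maker has an $\eps$-minimax policy that earns the full-calibration utility up to $\eps$. This degree does not depend on $d$, and it is optimal up to an absolute constant whenever $d\ge m$.
\item Section~\ref{sec:lower} shows that no other choice of tests is substantially more economical. For small $\eps$ and $d\ge m^2/\eps$, the least dimension of a class with price at most $\eps$ on all $m$-action problems is $(\eps d)^{\Theta(\sqrt m/\eps)}$.
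\item Section~\ref{sec:br} explains why best response must be given up. For two actions we prove a converse to the decision calibration theorem. We also show that under any finite class, best response can fall almost $1/2$ short of the minimax utility.
\end{enumerate}

\subsection{Related Work}
The minimax model and the duality argument are due to \citet{KHPR}. \citet{Pre} shows, in a control setting, that one vector-valued test in the utility direction of the best response already makes it minimax optimal. He also makes explicit the need for randomized policies and for care in recovering a policy from the dual, and he notes that failure of his sufficient condition does not by itself rule out minimax optimality. His test still depends on the utility function. \citet{GLM} study a related maximin benchmark for aggregating several calibrated forecasts. We know of no earlier sharp bound on the minimax utility obtainable from task-independent tests.

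Decision calibration comes from \citet{Zhao} and \citet{NRRX}, and \citet{Tang} study a version for smoothed responses. Polynomial tests were introduced by \citet{GKSZ}. The closest precursor of our upper bound is the work of \citet{GHR}. They show that auditing decision calibration for all two-action tasks is computationally hard, and they use Jackson's theorem to audit Lipschitz functions of one linear projection to accuracy $\alpha$ in time $d^{O(1/\alpha)}$. One projection corresponds to two actions, so for $m=2$ the degree $O(1/\eps)$ is in the spirit of their result. We obtain the optimal joint dependence on $m$ and $\eps$, with lower bounds that need no complexity assumption. Approximate rank was used earlier for omniprediction of scalar outcomes by \citet{GORSS}.

Our tools come from quantum query complexity, although every policy here is classical. The recursion in Lemma~\ref{lem:search} is a polynomial form of the interleaving of amplitude amplification and error reduction of \citet{HMW}. The rate $\sqrt m/\eps$ appears, up to logarithms, in quantum best-arm identification \citep{WYLC}, and \citet{Bae} removes the logarithmic overhead from quantum minimum finding with noisy estimators. We need control of the expected loss and of the polynomial coefficients, so we give a direct construction. Lemma~\ref{lem:bern} is a continuous analogue of the spectral sensitivity bound of \citet{ABKRT}. Our lower bound for arbitrary tests is a reduction to theorems of \citet{She}, \citet{BBGK} and \citet{Pat}.

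\section{Robust Decision Making and the Price of Partial Calibration}
Write $K=[0,1]^d$. A \emph{decision problem} has actions $\cA=\{1,\dots,m\}$ with $m\ge2$, and utilities
\[
u(a,p)=c_a+r_a\cdot p\in[0,1]\qquad\text{for all }p\in K.
\]
In particular $c_a\in[0,1]$ and $\|r_a\|_1\le1$. Let $\val(p)=\max_a u(a,p)$. For a distribution $\pi\in\Delta(\cA)$ let $u(\pi,p)=\sum_a\pi_a u(a,p)$. The rule $\BR$ breaks ties by index, and $R_a=\{v:\BR(v)=a\}$. We write $\mu$ for the law of the forecast $v=f(X)$, and expectations are over $v\sim\mu$ unless stated otherwise.

\textbf{$\cH$-Calibration.} A \emph{test class} is a linear space $\cH$ of bounded Borel functions $K\to\R$. Taking spans does not change the calibration requirement, so $\dim\cH$ is the number of independent tests. We write $\cH^d$ for the maps $K\to\R^d$ with all coordinates in $\cH$. The conditional means $q(v)=\E[Y\mid f(X)=v]$ compatible with $\cH$-calibration form the set
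\[
\cQ=\big\{q:K\to K\text{ Borel}\;:\;\E[h(v)(q(v)-v)]=0\ \text{ for all }h\in\cH\big\}.
\]

\textbf{Robust Decision Making.} A \emph{policy} is a Borel map $\pi:K\to\Delta(\cA)$. Its guarantee, the minimax utility and the full-calibration utility are
\[
W_\cH(\pi)=\inf_{q\in\cQ}\E[u(\pi(v),q(v))],\qquad V_\cH=\sup_\pi W_\cH(\pi),\qquad \Vf=\E[\val(v)].
\]
The identity map lies in $\cQ$, so $V_\cH\le\Vf$. We define
\[
\Price(\cH;u,\mu)=\Vf-V_\cH,\qquad \Price_m(\cH)=\sup_{u,\mu}\Price(\cH;u,\mu),
\]
where the supremum is over $m$-action problems and all forecast distributions. Thus the tests are fixed first, while the policy may depend on both $u$ and $\mu$.

\begin{remark}
Randomized policies are needed for a saddle point to exist. With no tests and the utilities $p_1$ and $1-p_1$, every deterministic policy guarantees $0$, while a fair coin guarantees $1/2$. Our lower bounds on the price apply to deterministic policies as well.
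\end{remark}

\section{Optimal Decision Policies for Arbitrary Test Classes}\label{sec:dual}
The price is governed by how well the tests approximate subgradients of $\val$. For $v\in K$ and $s\in\R^d$ let
\[
g(v,s)=\max_{p\in K}\big\{\val(v)+s\cdot(p-v)-\val(p)\big\}\ \ge 0 .
\]
This is the Fenchel--Young gap of convex analysis. The bound $g(v,s)\le\gamma$ says that
\begin{equation}\label{eq:sub}
s\cdot(p-v)\le\val(p)-\val(v)+\gamma\qquad\text{for all }p\in K.
\end{equation}

\begin{theorem}[The price of an arbitrary test class]\label{thm:dual}
Fix a test class $\cH$ and a decision problem $u$.
\begin{enumerate}
\item[(a)] For every $\mu$, the game between policies and $\cQ$ has a saddle point, and
\[
\Price(\cH;u,\mu)=\inf_{s\in\cH^d}\E[g(v,s(v))].
\]
\item[(b)] For $s\in\cH^d$, any policy with $\pi_s(v)\in\arg\max_{\pi\in\Delta(\cA)}\min_{p\in K}\{u(\pi,p)-s(v)\cdot p\}$ almost everywhere satisfies $W_\cH(\pi_s)\ge\Vf-\E[g(v,s(v))]$.
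\item[(c)] If $S\subseteq K$ is compact and every test has a continuous restriction to $S$, then
\[
\sup_{\mu:\,\mu(S)=1}\Price(\cH;u,\mu)=\inf_{s\in\cH^d}\,\max_{v\in S}\,g(v,s(v)).
\]
\end{enumerate}
\end{theorem}

\textbf{Interpretation.} If $\cH$ contains the indicators $\mathbf 1_{R_a}$, take $s=\sum_a\mathbf 1_{R_a}r_a$. Then $g(v,s(v))=0$, and $\BR$ is a valid choice of $\pi_s$. This recovers Theorems 4.1 and 4.2 of \citet{KHPR}. The formula also shows where there is room to save tests. The map $s$ need not follow the jumps of the best response, because near a jump the competing actions are almost equally good.

\section{Task-Independent Guarantees: Low-Degree Calibration and Its Optimality}

\subsection{Low-Degree Calibration Serves Every Decision Maker}\label{sec:poly}
Let $\cP_k$ be the space of polynomials in $v$ of total degree at most $k$. The class $\cP_1$ combines the zero-bias and self-orthogonality conditions considered by \citet{KHPR}.

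\begin{theorem}[Low-degree calibration $\Rightarrow$ full-calibration utility up to $\eps$]\label{thm:upper}
There is an absolute constant $C\ge1$ with the following property. Let $\eps\in(0,1]$ and $k=\lceil C\sqrt m/\eps\rceil$. In every dimension $d$, every $m$-action decision problem has a policy $\pi^\eps$, depending only on $u$ and $\eps$, with $\pi^\eps_a\in\cP_k$ for all $a$ and
\begin{equation}\label{eq:point}
u(\pi^\eps(v),v)\ge\val(v)-\eps\qquad\text{for all }v\in K.
\end{equation}
For every $\cH\supseteq\cP_k$, every $\mu$ and every $q\in\cQ$,
\[
\E[u(\pi^\eps(v),q(v))]=\E[u(\pi^\eps(v),v)]\ \ge\ \Vf-\eps\ \ge\ V_\cH-\eps .
\]
Moreover, under every $q\in\cQ$, no relabeling $\cA\to\cA$ of the chosen actions gains more than $\eps$.
\end{theorem}

\textbf{Implications.} The features that make decision calibration useful all survive. The expected utility is the same under every admissible $q$, the swap regret is at most $\eps$, and the policy remains valid when tests are added. The difference is that the forecaster needs to know only a bound on the number of actions. The decision maker samples $\pi^\eps$ by running a search on the $m$ numbers $u(a,v)$, and never has to estimate $\mu$ or expand a polynomial. Appendix~\ref{app:approx} shows that approximate calibration suffices, with a tolerance independent of $d$.

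The theorem also covers multiclass forecasts whose utilities lie in $[0,1]$ only on the probability simplex. To see this, apply it to the utilities $x\mapsto x_a$ on $[0,1]^m$ and substitute $x_a=u(a,v)$.

The next theorem shows that the degree cannot be lowered.

\begin{theorem}[The price of degree-$k$ calibration]\label{thm:degree}
For all $d\ge m\ge2$ and $k\ge1$,
\[
\frac1{64}\min\Big\{1,\frac{\sqrt{m-1}}{\pi k}\Big\}\ \le\ \Price_m(\cP_k)\ \le\ \min\Big\{1,\frac{C\sqrt m}{k}\Big\}.
\]
The lower bound already holds for the task of choosing one of $m$ coordinates, $u(a,p)=p_a$.
\end{theorem}

\subsection{Beyond Polynomials: A Lower Bound for Every Test Class}\label{sec:lower}
Bins, kernel features or some discontinuous family might conceivably give the same guarantee with far fewer tests. We rule this out. Let $N(m,d,\eps)$ be the least dimension of a test class on $[0,1]^d$ with $\Price_m(\cH)\le\eps$.

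\begin{theorem}[The optimal number of tests]\label{thm:dim}
There are absolute constants $c,\eps_0>0$ such that for all $m\ge2$, $0<\eps\le\eps_0$ and $d\ge m/\eps$,
\[
\Big(\frac{2\eps d}{m}\Big)^{c\sqrt m/\eps}\ \le\ N(m,d,\eps)\ \le\ \binom{d+k}{k},\qquad k=\lceil C\sqrt m/\eps\rceil .
\]
In particular, for $d\ge m^2/\eps$,
\[
N(m,d,\eps)=(\eps d)^{\Theta(\sqrt m/\eps)}.
\]
\end{theorem}

Vector-valued tests, which impose $\E[\psi(v)\cdot(q(v)-v)]=0$, can reduce the count by a factor of at most $d$. Indeed, $n$ such conditions are implied by calibration against the span of their $nd$ coordinate functions.

\subsection{Best Response Requires Task-Specific Tests}\label{sec:br}
Theorem~\ref{thm:upper} replaces $\BR$ by another policy and allows a loss of $\eps$. Neither change can be avoided.

\begin{theorem}[Limits of best response]\label{thm:br}
Let $\cH$ be finite dimensional.
\begin{enumerate}
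\item[(a)] Suppose $\cH$ contains the constants. Fix a two-action problem in which each action is strictly better somewhere in $K$, and let $U=\{v\in(0,1)^d:u(1,v)\ne u(2,v)\}$. Then $\BR$ is minimax optimal for every $\mu$ with $\mu(U)=1$ if and only if some $h\in\cH$ equals $\mathbf 1_{R_1}$ on $U$.
\item[(b)] For every $\eta>0$ there are a two-action problem and a finitely supported $\mu$, with no ties on its support, such that $W_\cH(\BR)\le\eta$ and $V_\cH\ge1/2$.
\end{enumerate}
\end{theorem}

Part (a) says that for two actions, and given zero bias, decision calibration is necessary as well as sufficient for a distribution-free guarantee on best response. Part (b) also implies $\Price_2(\cH)>0$ for every finite-dimensional $\cH$, since in the absence of ties only $\BR$ could guarantee $\Vf$.

\section{Conclusion and Limitations}
One class of tests can give every $m$-action decision maker the minimax guarantee of decision calibration, up to $\eps$. In high dimensions the polynomial degree required is $\Theta(\sqrt m/\eps)$, and the number of tests required is $(\eps d)^{\Theta(\sqrt m/\eps)}$.

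We assumed affine utilities and finitely many actions. The lower bounds in Theorems~\ref{thm:degree} and~\ref{thm:dim} use the full outcome space $[0,1]^d$, and we do not determine the optimal dependence on $m$ for the simplex. The number of tests is determined only up to the constant in the exponent, and only for $d\ge m^2/\eps$. Finally, our tests are fixed before the forecast distribution is known. Classes adapted to that distribution might be smaller.

\newpage
\appendix
\part*{Appendix}
\section{Proofs of the Results in the Main Body}

\subsection*{Proof of Theorem~\ref{thm:dual}}
We use the minimax theorem of \citet{Sion}. Infimum and supremum may be exchanged for a function on a product of convex sets, one of them compact, if it is convex and lower semicontinuous in the minimizing variable and concave and upper semicontinuous in the other. Pointwise optimizers can be taken lexicographically least, which makes them Borel.

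\begin{proof}
(a) The set $\mathcal C$ of all Borel maps $K\to K$, its subset $\cQ$, and the set of policies are bounded, closed and convex in the corresponding spaces $L^2(\mu)$. They are therefore weakly compact. The payoff $\E[u(\pi(v),q(v))]$ is affine and weakly continuous in each argument separately. Sion's theorem and compactness give a saddle point. Maximizing over the policy pointwise gives
\[
V_\cH=\min_{q\in\cQ}\E[\val(q(v))].
\]
For $q\in\mathcal C$ and $s\in\cH^d$ let $L(q,s)=\E[\val(q(v))-s(v)\cdot(q(v)-v)]$. Its supremum over $s$ is $\E[\val(q(v))]$ if $q\in\cQ$, and $+\infty$ otherwise. The function $L$ is affine and $L^2$-continuous in $s$. In $q$ it is convex and norm continuous, hence weakly lower semicontinuous. A second application of Sion's theorem gives
\[
V_\cH=\sup_s\min_{q\in\mathcal C}L(q,s)=\sup_s\E\Big[\min_{p\in K}\{\val(p)-s(v)\cdot(p-v)\}\Big]=\Vf-\inf_s\E[g(v,s(v))].
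\]

(b) For fixed $v$, the minimax theorem on $\Delta(\cA)\times K$ shows that
\[
\min_{p}\{u(\pi_s(v),p)-s(v)\cdot p\}=\min_p\{\val(p)-s(v)\cdot p\}.
\]
Hence $u(\pi_s(v),p)\ge\val(v)-g(v,s(v))+s(v)\cdot(p-v)$ for all $p\in K$. Put $p=q(v)$ with $q\in\cQ$ and integrate. The last term has mean zero.

(c) The probability measures on $S$ form a weakly compact convex set. The function $(\mu,s)\mapsto\E_\mu[g(v,s(v))]$ is affine and continuous in $\mu$. It is convex in $s$ and continuous for the uniform norm on $S$. Combine Sion's theorem with (a).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
Write $x_a=u(a,v)$. For a polynomial $P$ in $v$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. A finite family $(w_o)$ of polynomials has \emph{cost} at most $\kappa$ if every $w_o$ has degree at most $\kappa$ and $\sum_o\|w_o\|\le2^\kappa$. The family is a \emph{lottery} if its members are nonnegative on $K$ and sum to $1$. Two facts are immediate.
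\begin{itemize}
\item Draw from a lottery of cost at most $\kappa_1$, then from a lottery of cost at most $\kappa_2$ chosen according to the first outcome, and report a function of the two outcomes. The result is a lottery of cost at most $\kappa_1+\kappa_2$.
\item A family of cost at most $\kappa$ that is nonnegative with sum at most $1$ on $K$ becomes a lottery of cost at most $\kappa+2$ when the missing probability is assigned to a failure symbol $\bot$.
\end{itemize}
All implied constants below are absolute. We first test one action against a threshold, then search over actions, and finally search over thresholds.

\begin{lemma}[Testing one action]\label{lem:filter}
For $\tau\in[0,1]$, $\rho\in(0,1]$ and an integer $\ell\ge1$, there is a polynomial $\phi$ mapping $[0,1]$ into $[0,1]$ such that, for $x\in[0,1]$,
\[
\phi(x)\ge1-4^{-\ell}\ \text{ if }x\ge\tau+\rho,\qquad (\tau-x)_+\,\phi(x)\le4^{-\ell}\rho .
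\]
For each $a$, the lottery $(\phi(x_a),1-\phi(x_a))$ has cost $O(\ell/\rho)$.
\end{lemma}

\begin{proof}
Let $Z$ have the Jackson density on $[-\pi,\pi]$, proportional to $(\sin(nz/2)/\sin(z/2))^4$. This density is an even trigonometric polynomial of degree at most $2n$, and $\E|Z|=O(1/n)$ \citep[Chapter~7]{DL}. Choose $n=O(1/\rho)$ with $\E|Z|\le\rho/16$. For $x=(1+\cos\theta)/2$ put
\[
\tilde x=\frac{1+\cos(\theta+Z)}2,\qquad b(x)=\Pr[\tilde x\ge\tau+\rho/2].
\]
As a function of $\theta$, $b$ is the convolution of an even $\{0,1\}$-valued function with the Jackson density. Hence $b(x)=\sum_{j\le2n}\beta_jT_j(2x-1)$ with $|\beta_j|\le2$, where the $T_j$ are the Chebyshev polynomials. Since $\|2x_a-1\|\le3$, the recurrence $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$ gives $\|T_j(2x_a-1)\|\le7^j$. So a coin with success probability $b(x_a)$ is a lottery of cost $O(1/\rho)$.

We have $\E|\tilde x-x|\le\rho/32$. By Markov's inequality, $1-b(x)\le1/16$ for $x\ge\tau+\rho$. For $x\le\tau$ the same inequality gives
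\[
b(x)\le\frac{\rho/32}{\tau-x+\rho/2},\qquad\text{so}\qquad b(x)\le\frac1{16}\quad\text{and}\quad(\tau-x)b(x)\le\frac{\rho}{32}.
\]
Let $\phi(x)$ be the probability that a majority of $2\ell-1$ independent such coins succeed. Its cost is $O(\ell/\rho)$. An outcome of probability $y\le1/16$ wins the majority with probability at most $\binom{2\ell-1}{\ell}y^\ell\le y(4y)^{\ell-1}\le4^{1-\ell}y$. Apply this with $y=1-b(x)$ for $x\ge\tau+\rho$, and with $y=b(x)$ for $x\le\tau$.
\end{proof}

\begin{lemma}[Searching over actions]\label{lem:search}
For $\tau,\rho,\ell$ as above, there is a lottery on $\cA\cup\{\bot\}$ of cost $O(\ell^2\sqrt m/\rho)$ such that, for every $v\in K$:
\begin{enumerate}
\item[(i)] if $\val(v)\ge\tau+\rho$, then $\Pr[\bot]\le2^{-\ell}$;
\item[(ii)] $\sum_{a\in\cA}\Pr[a]\,(\tau-x_a)_+\le2^{-\ell}\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the least integer with $9^{J-1}\ge m$, so that $3^J\le9\sqrt m$. Let $\phi_j$ be the polynomial of Lemma~\ref{lem:filter} with parameters $\tau,\rho,\ell+2j$. Define
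\[
w^{(1)}_a=\frac{\phi_1(x_a)}m,\qquad S_j=\sum_aw^{(j)}_a,\qquad w^{(j+1)}_a=w_a^{(j)}\,(3-4S_j)^2\,\phi_{j+1}(x_a).
\]
The identity $S(3-4S)^2=1-(1-S)(1-4S)^2$ shows by induction that $0\le S_j\le1$ on $K$. Thus each family $w^{(j)}$ extends to a lottery on $\cA\cup\{\bot\}$. Draw independently $3\ell$ times from each of $w^{(1)},\dots,w^{(J)}$. Return the first action drawn, or $\bot$ if there is none.

\emph{Cost.} Suppose $w^{(j)}$ has cost at most $\kappa_j$. Then $\|3-4S_j\|\le7\cdot2^{\kappa_j}$, so we can take
\[
\kappa_1=O(\ell/\rho),\qquad \kappa_{j+1}=3\kappa_j+6+O((\ell+j)/\rho).
\]
Hence $\kappa_j=\sum_{i\le j}3^{j-i}\,O((\ell+i)/\rho)=O(3^j\ell/\rho)$. The total cost is at most $3\ell\sum_{j\le J}(\kappa_j+2)=O(\ell^2\sqrt m/\rho)$.

\emph{Property (i).} Fix $a$ with $x_a\ge\tau+\rho$. We claim that $\sum_{j\le J}S_j\ge1/4$. Otherwise, using $\prod(1-y_i)\ge1-\sum y_i$ for $y_i\in[0,1]$,
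\[
S_J\ge w_a^{(J)}=\frac{9^{J-1}}m\prod_{j<J}\Big(1-\frac{4S_j}3\Big)^2\prod_{j\le J}\phi_j(x_a)\ \ge\ 1-\frac23-\sum_{j\ge1}4^{-\ell-2j}\ \ge\ \frac13-\frac1{60}>\frac14,
\]
which is a contradiction. Therefore $\Pr[\bot]=\prod_j(1-S_j)^{3\ell}\le e^{-3\ell/4}\le2^{-\ell}$.

\emph{Property (ii).} Since $(3-4S)^2\le9$ on $[0,1]$, we have $w_a^{(j)}\le9^{j-1}\phi_j(x_a)/m$. The shortfall $(\tau-x_a)_+$ of the returned action is at most the sum of the shortfalls of all actions drawn. Its expectation is therefore at most
\[
3\ell\sum_{j\ge1}9^{j-1}4^{-\ell-2j}\rho=\frac{3\ell}7\,4^{-\ell}\rho\le2^{-\ell}\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\omega_t=(2/3)^t$, and let $T$ be the least integer with $3\omega_T\le\eps$. Then $T\ge1$ and $\omega_T\ge2\eps/9$. Start with $L_0=0$ and with action $1$ as the current action. In round $t=0,\dots,T-1$, draw from the lottery of Lemma~\ref{lem:search} with
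\[
\rho_t=\omega_t/3,\qquad\tau_t=L_t+\rho_t,\qquad\ell_t=T-t.
\]
If it returns an action, make that action current and set $L_{t+1}=\tau_t$. Otherwise set $L_{t+1}=L_t$. Let $\hat a$ be the final current action, and let $\pi^\eps(v)$ be its law.

Put $U_t=L_t+\omega_t$, so that $U_0=1$. If round $t$ returns an action, then $U_{t+1}=U_t$. If it returns $\bot$, then $U_{t+1}=U_t-\rho_t=\tau_t+\rho_t$. In particular every $\tau_t$ lies in $[0,1]$. The parameters of each round depend only on earlier outcomes, so $\pi^\eps$ is a lottery of cost
\begin{equation}\label{eq:cost}
\sum_{i=1}^TO\Big(i^2\Big(\frac23\Big)^i\frac{\sqrt m}{\omega_T}\Big)\le\frac{C\sqrt m}{\eps}\le k
\end{equation}
for a suitable absolute constant $C\ge1$.

Fix $v$. In this paragraph, expectations are over the draws. The quantity $(\val(v)-U_t)_+$ starts at zero. It can increase in round $t$ only if $\val(v)>\tau_t+\rho_t$ and the outcome is $\bot$, and then it increases by at most $\rho_t$. Property (i), applied conditionally on the earlier rounds, gives
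\[
\E(\val(v)-U_T)_+\le\sum_{t<T}2^{-\ell_t}\rho_t=\frac{\omega_T}3\sum_{i=1}^T\Big(\frac34\Big)^i\le\omega_T.
\]
If no round returns an action, then $L_T=0\le x_{\hat a}$. Otherwise $L_T=\tau_t$ for the last round $t$ that returns an action, and that action is $\hat a$. Summing property (ii) over the rounds gives $\E(L_T-x_{\hat a})_+\le\sum_t2^{-\ell_t}\rho_t\le\omega_T$. Since
\[
\val(v)-x_{\hat a}=(\val(v)-U_T)+\omega_T+(L_T-x_{\hat a}),
\]
the expected loss is at most $3\omega_T\le\eps$. This proves \eqref{eq:point}.

Now let $\cH\supseteq\cP_k$ and $q\in\cQ$. Each $\pi^\eps_a$ is a test, so for all actions $a,b$,
\[
\E\big[\pi_a^\eps(v)\big(u(b,q(v))-u(b,v)\big)\big]=r_b\cdot\E[\pi^\eps_a(v)(q(v)-v)]=0.
\]
Taking $b=a$ and summing gives the stated equality, and \eqref{eq:point} gives the inequality. Taking $b$ to be the relabeling of $a$ shows that a relabeled policy earns the same under $q$ as under the identity map. That amount is at most $\Vf$, so the gain is at most $\eps$.
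\end{proof}

\subsection*{Proof of Theorem~\ref{thm:degree}}
Bernstein's inequality bounds the second difference of a trigonometric polynomial in one direction. The next lemma shows that a bound of the same order holds for the \emph{sum} over all coordinate directions.

\begin{lemma}\label{lem:bern}
Let $P(\theta)=\sum_{\nu\in\mathbb Z^n,\ \|\nu\|_1\le k}\hat P(\nu)e^{i\nu\cdot\theta}$. For every $\delta>0$,
\[
\Big|\sum_{a=1}^n\big(P(\delta\be_a)+P(-\delta\be_a)-2P(0)\big)\Big|\le2\delta^2k^2\sup_{\theta\in\R^n}|P(\theta)|.
\]
\end{lemma}

\begin{proof}
For $t\in\mathbb C$ and $\alpha\in\R$ define
\[
\chi_t(\alpha)=\frac1{2\pi}\int_0^{2\pi}e^{it(\sin(y+\alpha)-\sin y)}\,dy,\qquad F(t)=\sum_\nu\hat P(\nu)\prod_{a=1}^n\chi_t(\delta\nu_a).
\]
Since $|\sin(y+\alpha)-\sin y|\le|\alpha|$, we have $|\chi_t(\alpha)|\le e^{|t||\alpha|}$. Thus $F$ is entire, of exponential type at most $\delta k$.

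For real $t$, let $(\psi_j)_{j\in\mathbb Z}$ be the Fourier coefficients of $y\mapsto e^{it\sin y}$. Parseval's identity gives $\sum_j|\psi_j|^2=1$ and $\chi_t(\alpha)=\sum_j|\psi_j|^2e^{ij\alpha}$. Hence $F(t)=\E[P(\delta Z_1,\dots,\delta Z_n)]$, where the $Z_a$ are independent with $\Pr[Z_a=j]=|\psi_j|^2$. It follows that $|F|\le\sup|P|$ on $\R$.

Bernstein's inequality states that an entire function of exponential type at most $\sigma$ that is bounded by $M$ on $\R$ has derivative bounded by $\sigma M$ on $\R$ \citep[Chapter~11]{Boas}. Applying it twice gives $|F''(0)|\le\delta^2k^2\sup|P|$. Finally, $\chi_t(\alpha)=1-\frac{t^2}2(1-\cos\alpha)+O(t^3)$, so
\[
F''(0)=\sum_\nu\hat P(\nu)\sum_a(\cos(\delta\nu_a)-1)=\frac12\sum_a\big(P(\delta\be_a)+P(-\delta\be_a)-2P(0)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the theorem]
The price never exceeds $1$. If $k\ge C\sqrt m$, apply Theorem~\ref{thm:upper} with $\eps=C\sqrt m/k$. This gives the upper bound.

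For the lower bound take $u(a,p)=p_a$, and suppose that $\sup_\mu\Price(\cP_k;u,\mu)<\gamma\le1/64$. It suffices to show that $\gamma\ge\sqrt{m-1}/(64\pi k)$. By Theorem~\ref{thm:dual}(c), some $s\in\cP_k^d$ has $g(v,s(v))\le\gamma$ for all $v\in K$. For $\theta\in\R^{m-1}$ put
\[
v(\theta)=\Big(\tfrac12+\tfrac14\sin\theta_1,\ \dots,\ \tfrac12+\tfrac14\sin\theta_{m-1},\ \tfrac12+8\gamma,\ \tfrac12,\dots,\tfrac12\Big),\qquad P(\theta)=s_m(v(\theta)).
\]
Then $P$ has the form required by Lemma~\ref{lem:bern}. Choose $\delta\in(0,\pi/2]$ with $\sin\delta=64\gamma$, so that $\delta\le32\pi\gamma$. We use \eqref{eq:sub} at $v=v(\theta)$ in three ways.
\begin{itemize}
\item For any $\theta$, the points $p=v\pm\frac14\be_m$ give $-4\gamma\le P(\theta)\le1+4\gamma$. Thus $|P|\le17/16$.
\item At $\theta=0$, moving to $p=v-8\gamma\be_m$ lowers $\val$ by $8\gamma$. Thus $P(0)\ge7/8$.
\item At $\theta=\delta\be_a$ we have $v_a=\frac12+16\gamma$, so moving to $p=v+8\gamma\be_m$ leaves $\val$ unchanged. Thus $P(\delta\be_a)\le1/8$.
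\end{itemize}
Each of the $m-1$ second differences is therefore at most $\frac18+\frac{17}{16}-\frac74=-\frac9{16}$. Lemma~\ref{lem:bern} gives $9(m-1)\le34\,\delta^2k^2$. Hence $32\pi\gamma\ge\delta\ge\sqrt{m-1}/(2k)$, as required.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dim}}
For $F:\{\pm1\}^t\to\{\pm1\}$, let $\widetilde{\deg}(F)$ be the least degree of a real polynomial that is within $1/3$ of $F$ at every point. We use two published results.
\begin{enumerate}
\item[(A)] Let $n$ be odd, and split $t=(m-1)n$ variables into groups $I_1,\dots,I_{m-1}$ of size $n$. Let $F=1$ if some group has positive sum, and $F=-1$ otherwise. Then $\widetilde{\deg}(F)=\Omega(n\sqrt m)$. This combines $\widetilde{\deg}(\mathrm{OR}_r\circ G)=\Omega(\sqrt r\,\widetilde{\deg}(G))$ for every Boolean function $G$ \citep[Theorem~1]{BBGK} with $\widetilde{\deg}(\mathrm{MAJ}_n)=\Omega(n)$ \citep{Pat}.
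\item[(B)] Split $tB$ coordinates into $t$ blocks of size $B\ge2$. The \emph{pattern matrix} of $F$ has a row for each $z\in\{\pm1\}^{tB}$. It has a column for each pair $(j,\sigma)$, where $j_i$ is a coordinate in block $i$ and $\sigma\in\{\pm1\}^t$. Its entries are $F(\sigma_1z_{j_1},\dots,\sigma_tz_{j_t})$. Every real matrix that is entrywise within $1/6$ of it has rank at least $B^{\widetilde{\deg}(F)}/49$ \citep[Theorem~1.4, with parameters $1/3$ and $1/6$]{She}.
\end{enumerate}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $\dim\cP_k=\binom{d+k}k$.

For the lower bound, suppose $\Price_m(\cH)\le\eps$. Let $n$ be the largest odd integer at most $1/(96\eps)$. Put $t=(m-1)n$ and $B=\lfloor d/t\rfloor$. Since $d/t\ge96\eps d/m\ge96$, we have $B\ge48\eps d/m$. Take $F$ as in (A), and let $D=\widetilde{\deg}(F)$. For suitable absolute constants $c$ and $\eps_0$ we have $D\ge c\sqrt m/\eps\ge2$.

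For $z\in\{\pm1\}^{tB}$, let the forecast $v(z)$ equal $\frac12+\frac14z_i$ in each coordinate $i\le tB$, and $\frac12$ in the others. To a column $(j,\sigma)$ associate the decision problem
\[
u(a,p)=\frac12+\frac1n\sum_{i\in I_a}\sigma_i\Big(p_{j_i}-\frac12\Big)\quad(a<m),\qquad u(m,p)=\frac12 .
\]
Its utilities lie in $[0,1]$. Apply Theorem~\ref{thm:dual}(c) to the finite set of forecasts $v(z)$. It gives $s\in\cH^d$ with $g(v(z),s(v(z)))\le2\eps$ for all $z$. Define
\[
w=\sum_{i=1}^t\sigma_i\be_{j_i},\qquad h_{j,\sigma}(v)=s(v)\cdot w .
\]
The vector $w$ does not depend on $v$, so $h_{j,\sigma}\in\cH$.

Fix $z$, and write $v=v(z)$, $\rho=1/(4n)$ and $M=\max_{a<m}u(a,v)-\frac12$. Since $n$ is odd, $|M|\ge\rho$. The sign of $M$ is the entry of the pattern matrix in row $z$ and column $(j,\sigma)$. The points $v\pm\rho w$ lie in $K$, and
\[
\val(v\pm\rho w)=\tfrac12+\max\{0,M\pm\rho\}.
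\]
So $\val(v\pm\rho w)-\val(v)$ equals $\pm\rho$ if $M>0$, and equals $0$ if $M<0$. Using \eqref{eq:sub} at both points gives
\[
\big|h_{j,\sigma}(v(z))-\mathbf 1\{M>0\}\big|\le\frac{2\eps}\rho=8n\eps\le\frac1{12}.
\]
Hence the matrix with entries $2h_{j,\sigma}(v(z))-1$ is within $1/6$ of the pattern matrix. Its rank is at most $\dim\cH+1$. By (B),
\[
\dim\cH+1\ \ge\ \frac{B^D}{49}\ \ge\ \frac{24^D}{49}\Big(\frac{2\eps d}m\Big)^D\ \ge\ 2\Big(\frac{2\eps d}m\Big)^D,
\]
which proves the lower bound.

If $d\ge m^2/\eps$, then $\eps d/m\ge\sqrt{\eps d}$, so the lower bound is at least $(\eps d)^{c\sqrt m/(2\eps)}$. Also $\eps d\ge4$ and $k\ge1/\eps$, so $\binom{d+k}k\le(e(1+\eps d))^k\le(\eps d)^{2k}$. This gives the last assertion.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:br}}
\begin{proof}
(a) If $h\in\cH$ equals $\mathbf 1_{R_1}$ on $U$, then Theorem~\ref{thm:dual}(b) with $s=r_2+h\,(r_1-r_2)$ gives $W_\cH(\BR)=\Vf$.

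Suppose that no such $h$ exists. Let $n\ge1$ be the dimension of the restriction of $\cH$ to $U$. Choose $v_1,\dots,v_n\in U$ so that evaluation at these points is an isomorphism from this restriction onto $\R^n$. Let $h\in\cH$ agree with $\mathbf 1_{R_1}$ at these points, and choose $v_0\in U$ where the two differ. The vectors in $\R^{n+1}$ orthogonal to the values of all tests at $v_0,\dots,v_n$ form a line. It is spanned by a vector $\xi$ with $\xi_0\ne0$. Since $\cH$ contains the constants, $\sum_j\xi_j=0$. Moreover
\[
\lambda:=\sum_j\xi_j\mathbf 1_{R_1}(v_j)=\xi_0\big(\mathbf 1_{R_1}(v_0)-h(v_0)\big)\ne0 .
\]
Choose the sign of $\xi$ so that $\lambda>0$. Then some index $i$ has $\xi_i>0$ and $v_i\in R_1$.

Give $v_i$ mass $\mu_i=\beta$, and give each other $v_j$ mass $\mu_j=(1-\beta)/n$. On this support, $\cQ$ consists of the $K$-valued maps of the form
\[
q(v_j)=v_j+\xi_jw/\mu_j,\qquad w\in\R^d .
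\]
All the $v_j$ are interior points. So for small enough $\beta$, every $p\in K$ occurs as $q(v_i)$, by taking $w=\beta(p-v_i)/\xi_i$. The utility of $\BR$ under $q$ is $\Vf+\lambda(r_1-r_2)\cdot w$. Therefore, in every worst case for $\BR$, the point $q(v_i)$ minimizes $u(1,\cdot)-u(2,\cdot)$ over $K$. Action $2$ is strictly better at that point, whereas $\BR(v_i)=1$.

Let $(\pi^\star,q^\star)$ be a saddle point. If $\BR$ were minimax optimal, then $(\BR,q^\star)$ would also be a saddle point. Then $q^\star$ would be a worst case for $\BR$, and $\BR$ would be an optimal reply to $q^\star$. This contradicts the previous paragraph.

(b) Fix $\beta\in(0,1/2)$ with $5\beta\le\eta$, and an integer $n>1+(1+2/\beta)^{\dim\cH}$. Choose forecasts $v_1,\dots,v_n$ whose first coordinates $y_1<\dots<y_n$ lie in $[\frac12-\beta,\frac12+\beta]$. For $j<n$ choose $\tau_j\in(y_j,y_{j+1})$, and let $\sigma^{(j)}=(\mathrm{sign}(y_i-\tau_j))_{i\le n}$. Let $E\subseteq\R^n$ be the restriction of $\cH$ to these forecasts.

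Suppose each $\sigma^{(j)}$ were within $\ell_\infty$-distance $1-\beta$ of a point of $E$. These $n-1$ points would have norm at most $2$ and pairwise distance at least $2\beta$. Comparing volumes of balls in $E$ would give $n-1\le(1+2/\beta)^{\dim E}$, which is false. So some $\sigma=\sigma^{(j)}$ is at distance more than $1-\beta$ from $E$. By duality there is $\xi\perp E$ with $\|\xi\|_1=1$ and $\xi\cdot\sigma>1-\beta$.

Set
\[
\mu(v_i)=|\xi_i|,\qquad q(v_i)=v_i-\Big(\frac12-\beta\Big)\mathrm{sign}(\xi_i)\,\be_1,\qquad u(\pm,p)=\frac12\pm\frac{p_1-\tau_j}{1+2\beta}.
\]
The utilities lie in $[0,1]$, and there are no ties on the support of $\mu$. The map $q$ takes values in $K$, and $q\in\cQ$ because $\xi\perp E$. A fair coin earns exactly $1/2$ whatever the outcome, so $V_\cH\ge1/2$. Best response plays $\sigma_i$ at $v_i$, so under $q$ it earns at most
\[
\frac12+\frac{2\beta-(\frac12-\beta)(1-\beta)}{1+2\beta}\le5\beta\le\eta.\qedhere
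\]
\end{proof}

\section{Approximate Low-Degree Calibration: A Dimension-Free Tolerance}\label{app:approx}
Calibration conditions estimated from data hold only approximately. Let $\cQ_\eta$ be the set of Borel maps $q:K\to K$ such that
\[
\big|\E[v^\alpha(q_j(v)-v_j)]\big|\le\eta\qquad\text{for all monomials $v^\alpha$ of degree at most $k$ and all $j\le d$.}
\]
Allowing slack only enlarges the adversary's set, so our lower bounds remain valid. The upper bound changes as follows.

\begin{proposition}[Stability of the polynomial policy]
Let $k$ and $\pi^\eps$ be as in Theorem~\ref{thm:upper}. For every $\mu$ and every $q\in\cQ_\eta$,
\[
\E[u(\pi^\eps(v),q(v))]\ge\Vf-\eps-2^k\eta .
\]
In particular, $\pi^\eps$ is within $2\eps$ of minimax optimal over $\cQ_\eta$ when $\eta\le2^{-k}\eps$.
\end{proposition}

\begin{proof}
By \eqref{eq:cost}, $\sum_a\|\pi_a^\eps\|\le2^k$. Expanding each $\pi^\eps_a$ into monomials gives
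\[
\Big|\sum_ar_a\cdot\E[\pi^\eps_a(v)(q(v)-v)]\Big|\le\eta\sum_a\|r_a\|_1\|\pi_a^\eps\|\le2^k\eta .
\]
Combine this with \eqref{eq:point}. The identity map lies in $\cQ_\eta$, so no policy guarantees more than $\Vf$.
\end{proof}

\paragraph{Verification.} There are at most $(d+1)^{k+1}$ moments, and each is the mean of a variable $f(X)^\alpha(Y_j-f_j(X))$ with values in $[-1,1]$. By Hoeffding's inequality and a union bound, $O\big(\eta^{-2}(k\log(d+1)+\log(1/\delta))\big)$ independent samples estimate all of them to within $\eta/2$, with probability at least $1-\delta$. For fixed $m$ and $\eps$, one audit with $O(\log(2d/\delta))$ samples and time polynomial in $d$ therefore covers every $m$-action decision maker.

\end{document}
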